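\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\Iup}{I_{\text{up}}}
\newcommand{\Idown}{I_{\text{down}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\mathsf{q}}
\newcommand{\bit}{\mathsf{b}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Looking Ahead in the SMO Algorithm is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The planning-ahead variant of sequential minimal optimization (SMO) adapts
its step size to a working set that has not been selected yet. We ask how
far future working sets can be foreseen. We prove that, in exact arithmetic,
SMO and planning-ahead SMO simulate any Turing machine with constant
slowdown. A training set of fixed size suffices, with a rational Gram matrix
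arbitrarily close to the identity. It is therefore undecidable whether a
given example will ever be selected, and for a finite horizon this question
is EXPTIME-complete. At any fixed stopping accuracy in $(0,1]$ it is
PSPACE-hard to decide whether SMO returns a given example as a support
vector.
\end{abstract}

\section{Introduction}

Consider $\ell$ training examples with labels $y\in\{\pm1\}^\ell$, a positive
semi-definite Gram matrix $K$, and a regularization parameter $C>0$. The
support vector machine (SVM) for these data is obtained from the quadratic
program
\begin{align}
\text{maximize}\quad & f(\alpha)=y^T\alpha-\tfrac12\alpha^TK\alpha \label{eq:QP}\\
\text{s.t.}\quad & \textstyle\sum_{i}\alpha_i=0
\quad\text{and}\quad 0\le y_i\alpha_i\le C \text{ for } 1\le i\le\ell. \notag
\end{align}
The SMO algorithm~\cite{platt} solves it by changing two variables at a time,
the so-called working set.

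Glasmachers~\cite{glasmachers} observed that a better step can be taken if
the next working set is known. His planning-ahead SMO (PA-SMO) algorithm
guesses that the previous working set will recur, because SMO often
oscillates among a few variables. Kernel caching and
shrinking~\cite{joachims} also rest on guesses about future working sets. One
may hope to replace these guesses by knowledge, at least on well-conditioned
problems, where the iterates converge quickly and might be expected to settle
into a periodic pattern. \emph{Can future working sets be determined without
running the algorithm?}

We show that in general they cannot, even for a fixed number of examples and
a condition number arbitrarily close to one (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}). Theorem~\ref{thm:finite} adds a hardness result
at the stopping accuracy used in practice.

\section{The SMO Algorithm and Planning-Ahead} \label{sec:smo}

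We follow the notation of~\cite{glasmachers}. The gradient is $G=y-K\alpha$.
The sets $\Iup$ and $\Idown$ contain the indices whose variables can be
increased and decreased, respectively, within the box. A working set
$B=(i,j)$ has the direction $v_B=e_i-e_j$, the slope $v_B^TG$, and the
curvature $v_B^TKv_B$. In iteration $t$ the working set $B^{(t)}=(i,j)$ is
chosen by the second order rule of LIBSVM~\cite{fan}:
\begin{align}
i&\in\arg\max\{G_n \mid n\in\Iup\}, \notag\\
j&\in\arg\max\{\tilde g_{(i,n)} \mid n\in\Idown,\ G_n<G_i\},
\qquad \tilde g_B=\frac{(v_B^TG)^2}{2\,v_B^TKv_B}. \label{eq:wss}
\end{align}
The algorithm moves along $v_B$ by the Newton step $v_B^TG/v_B^TKv_B$, clipped
to the box. A step that needs no clipping is called free. The algorithm stops
once the violation $\max_{\Iup}G-\min_{\Idown}G$ is at most $\varepsilon$.

We start from $\alpha=0$, compute exactly, and do not use shrinking. In the
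first iteration all positive examples tie, and as in LIBSVM the one with the
largest index is taken. Our theorems hold however later ties are broken.

PA-SMO departs from this scheme in three ways.
\begin{itemize}
\item[(P1)] It may choose $j$ by the gain $g_B$ of the clipped step instead
of $\tilde g_B$.
\item[(P2)] It may select $B^{(t-2)}$ instead, if this is a feasible direction
with a strictly larger gain.
\item[(P3)] After a free SMO step it may use the step size
$(Q_{22}w_1-Q_{12}w_2)/\det Q$. Here $w_i=v_i^TG$ and $Q_{ij}=v_i^TKv_j$, with
$v_1=v_{B^{(t)}}$ and $v_2=v_{B^{(t-1)}}$.
\end{itemize}
The precise conditions under which these options are used will not matter.

In our training sets the examples come in twins $i^+,i^-$ with labels $+1$
and $-1$. Symmetric runs of SMO have also been studied in~\cite{gnecco}. Here
the twins serve to remove the equality constraint.

\begin{lemma} \label{lem:twins}
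Let $A$ be positive semi-definite with positive diagonal, let
$\Lambda>2\max_iA_{ii}-\lambda_{\min}(A)$, and put
\begin{equation}
K=\frac12\begin{pmatrix}\Lambda I+A&\Lambda I-A\\ \Lambda I-A&\Lambda I+A\end{pmatrix},
\qquad y=\begin{pmatrix}\one\\-\one\end{pmatrix}. \label{eq:K}
\end{equation}
At a feasible point $\alpha=(\xi,-\xi)$ define the residual $r=\one-A\xi$.
Call $i$ eligible if $r_i>0$ and $\xi_i<C$, or if $r_i<0$ and $\xi_i>0$. If no
index is eligible, the algorithm stops. Otherwise let $\psi$ be the largest
eligible $|r_i|$. Then the violation is $2\psi$, and rule~\eqref{eq:wss}, with
$\tilde g$ or with $g$, selects the twins of an eligible index $i$ with
$|r_i|=\psi$. The SMO step replaces $\xi_i$ by $\xi_i+r_i/A_{ii}$, clipped to
$[0,C]$.
\end{lemma}

\begin{proof}
We have $G=(r,-r)$, and an example lies in $\Iup$ exactly if its twin lies in
$\Idown$. The positive gradient components on $\Iup$ are the eligible values
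$|r_i|$. This gives the violation, and the first index selected is $i^+$ or
$i^-$ with $i$ as stated.

Among all partners in $\Idown$ its twin yields the largest slope, $2\psi$. It
also allows the longest step, since both twins reach their bounds together.
Its curvature is $2A_{ii}$, whereas a partner $j^\pm$ with $j\ne i$ has the
curvature
\[
\Lambda+\tfrac12(A_{ii}+A_{jj})\pm A_{ij}\ \ge\ \Lambda+\lambda_{\min}(A)\ >\ 2A_{ii}.
\]
Hence the twin strictly maximizes both gains, and the Newton step has size
$|r_i|/A_{ii}$.
\end{proof}

The eigenvalues of the matrix~\eqref{eq:K} are $\Lambda$ and those of $A$.

\section{Predictability of Optimization Algorithms}

Much is known about where SMO goes and how fast. Chen et al.~\cite{chen} prove
asymptotic linear convergence under non-degeneracy assumptions. Explicit rates
for greedy selection are given in~\cite{nutini,ramesh}, and a conjugate
variant of SMO is analyzed in~\cite{torres}. These results do not describe the
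order of the working sets. For matching pursuit, a related greedy method,
Davis et al.~\cite{davis} found that the normalized residuals can behave
chaotically.

The complexity of predicting the path of an algorithm has been studied for the
simplex method, where it leads to NP-hard and PSPACE-complete
problems~\cite{adler,disser,fearnley}. The result closest to ours is due to
Chatziafratis et al.~\cite{chatziafratis}. They show that online gradient
descent can encode polynomial space computations, even when it trains a soft
margin SVM. In these constructions the dimension grows with the memory of the
simulated machine. The same holds for the simulations by symmetric Hopfield
networks in~\cite{sima}.

Unbounded memory in a fixed dimension is available to general piecewise affine
maps and to recurrent neural networks~\cite{koiran,siegelmann}, which store a
stack in the digits of a number. We borrow this encoding. It does not carry
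over to SMO directly, because the Gram matrix is symmetric. Whenever one
variable reads another, it also disturbs it, and any disturbance, however
small, destroys the digits deep in the stack. Our main task is to cancel these
effects exactly, while every step still decreases the distance to the optimum.

\section{Computing with Greedy Steps} \label{sec:core}

In this section there are no constraints. Let $M$ be a symmetric matrix with
positive diagonal. We think of a vector $z$ as the difference between the
optimum and the current point, and call its entries errors. To \emph{update}
coordinate $i$ means to set
\begin{equation}
z_i\leftarrow z_i-\frac{(Mz)_i}{M_{ii}}=-\frac1{M_{ii}}\sum_{j\ne i}M_{ij}z_j. \label{eq:update}
\end{equation}
A \emph{greedy step} updates a coordinate that maximizes $|(Mz)_i|$. This is
the Gauss-Southwell method.

For $M$ close to the identity, a greedy step picks a nearly largest error. We
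can therefore prescribe a schedule through the sizes of the errors. The only
decision left open will be which of two interacting coordinates goes first,
and this decision will act as a threshold gate. We first assume the schedule,
and verify in Section~\ref{sec:order} that greedy steps follow it.

\subsection{Stack Machines}

A stack machine has finitely many states and $d$ stacks of bits, each padded
with infinitely many zeros. In state $\st$ it reads the top bit $\bit$ of
stack number $j(\st)$. The \emph{instruction} $(\st,\bit)$ determines the next
state and one action: pop the stack just read, push a given bit onto a given
stack, or do nothing. The input word is placed on the first stack. The machine
runs forever. It \emph{accepts} by entering a distinguished non-initial state,
which it never leaves. With two stacks per tape and a block code for the
symbols, such machines simulate multi-tape Turing machines with constant
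slowdown.

As in~\cite{siegelmann}, we encode a stack $\bit_1\bit_2\dots$ by the rational
number $\sigma=\sum_{i\ge1}(2\bit_i+1)4^{-i}$. It lies in $[\frac13,\frac12]$
if $\bit_1=0$ and in $[\frac56,1]$ if $\bit_1=1$. Pushing or popping a known
bit is an affine map of $\sigma$. Let $\sigma_1,\dots,\sigma_d$ encode the
stacks, and put $\sigma_0=0$.

We introduce a \emph{unit} $(\st',\bit,j)$ for each instruction $(\st',\bit)$
and each $0\le j\le d$. In a configuration with state $\st$ its value is
\[
s_{(\st',\bit,j)}=
\begin{cases}
(2\bit-1)\big(\sigma_{j(\st)}-\frac23\big)+\frac1{12}\sigma_j&\text{if }\st'=\st,\\
-1&\text{otherwise.}
\end{cases}
\]
We add $N$ \emph{alarm units}, whose value is $1$ in the accepting state and
$-1$ otherwise. Let $m$ be the total number of units, and let $s^n\in\Q^m$
collect their values after $n$ steps.

\begin{lemma} \label{lem:net}
We have $\frac1{12}\le|s_i^n|\le1$ for all $i$ and $n$. There are vectors
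$\varphi_i,\chi_i\in\Q^m$, independent of the input, with
\begin{equation}
s^{n+1}=-\one+\sum_{i:\,s_i^n>0}(s_i^n\varphi_i+\chi_i). \label{eq:net}
\end{equation}
\end{lemma}

\begin{proof}
The units of the current instruction have values in $[\frac16,\frac5{12}]$.
Those with the current state and the wrong bit have values in
$[-\frac13,-\frac1{12}]$. So, apart from alarm units, exactly the units of the
current instruction $(\st,\bit)$ are positive. Their values determine
$\sigma_j=12(s_{(\st,\bit,j)}-s_{(\st,\bit,0)})$. The instruction fixes the
next state and acts affinely on the stacks. Hence $s^{n+1}$ is an affine
function of these $d+1$ values, and its coefficients define $\varphi_i$ and
$\chi_i$. For alarm units take $\varphi_i=\chi_i=0$.
\end{proof}

\subsection{Rounds}

Let $\delta>0$ be a small rational number and $\eta=\delta^3$. Each coordinate
$i$ is assigned a phase $\pi(i)\in\{0,1,2\}$. A \emph{link} of weight
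$\omega_{ij}$ between $i$ and $j$ stands for the matrix entries
\[
M_{ij}=M_{ji}=
\begin{cases}
-\delta^2\omega_{ij}&\text{if }\pi(i)\ne\pi(j),\\
-\delta^3\omega_{ij}&\text{if }\pi(i)=\pi(j).
\end{cases}
\]
Weights of coinciding links are added. All other off-diagonal entries are
zero, and diagonal entries are one unless stated otherwise.

A \emph{round} updates every coordinate once, in the order of the phases.
Before round $k$ we write $z_i=\delta^{3k+\pi(i)}x_i^k$ and call $x_i^k$ the
\emph{content} of $i$. For a coordinate with a name such as $p_l$ we write the
content as $p_l^k$. By~\eqref{eq:update}, the new content $x_i^{k+1}$ is the
sum over $j$ of $\omega_{ij}$ times the following term:
\begin{equation}
\begin{array}{c|ccc}
&\pi(j)=0&\pi(j)=1&\pi(j)=2\\ \hline
\pi(i)=0&*&x_j^k&\delta x_j^k\\
\pi(i)=1&\delta x_j^{k+1}&*&x_j^k\\
\pi(i)=2&x_j^{k+1}&\delta x_j^{k+1}&*
\end{array} \label{eq:table}
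\end{equation}
The entry $*$ is $x_j^k$ if $j$ is updated after $i$, and $\eta x_j^{k+1}$ if
$j$ is updated before $i$.

\subsection{Wires}

A \emph{wire} carries a delayed copy of a source $j$ to a sink $i$ and carries
nothing back. Source and sink have phase $0$ and may coincide. A wire of
length $J\in\{1,2,3\}$ and strength $\beta$ consists of a new coordinate $o$
of phase $1$ and new coordinates $p_1,q_1,\dots,p_J,q_J$ of phase $2$. With
$p_0$ standing for the source and $1\le l\le J$, its links are
\[
\begin{array}{c|cccccc}
\text{link}&p_{l-1},p_l&p_{l-1},q_l&p_l,q_l&p_J,o&o,i&p_J,i\\ \hline
\text{weight}&20&\kappa_l&-\gamma_l&1&\beta&-\delta^2\beta
\end{array}
\]
The constants are defined downwards from $l=J$ by
\[
\gamma_J=2\delta,\qquad \kappa_l=10+20\eta\gamma_l,\qquad
\gamma_l=20\eta(40+\kappa_{l+1})\quad(l<J).
\]
The coordinate $q_l$ keeps a copy of the old content of $p_l$. This copy
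cancels what flows back into $p_l$.

\begin{lemma} \label{lem:wire}
Suppose that in round $k$ any two linked coordinates among
$p_J,q_J,\dots,p_1,q_1$ are updated in the order listed, and that
\begin{equation}
p_l^k=2q_l^k=20^l\,x_j^{k+1-l},\qquad o^k=20^Jx_j^{k-J}+\delta\beta x_i^k. \label{eq:wire}
\end{equation}
Then \eqref{eq:wire} also holds for $k+1$. In round $k$ the wire contributes
\[
20^J\beta\big(x_j^{k-J}-\eta x_j^{k+1-J}\big)+\delta\beta^2x_i^k
\]
to $x_i^{k+1}$, and $\delta(400+10\kappa_1)x_j^k$ to $x_j^{k+1}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:table}, the two contributions are $\beta o^k-\eta\beta p_J^k$ and
$\delta(20p_1^k+\kappa_1q_1^k)$. Inserting~\eqref{eq:wire} gives the stated
values. Next, $o^{k+1}=p_J^k+\delta\beta x_i^{k+1}$, as required.

The term that $p_l$ and $q_l$ read from $p_{l-1}$ is
$X_l=20^{l-1}x_j^{k+2-l}$. We show $p_l^{k+1}=20X_l$ and $q_l^{k+1}=10X_l$ by
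downward induction on $l$. First,
\[
p_J^{k+1}=20X_J-\gamma_Jq_J^k+\delta o^{k+1}-\delta^2\beta x_i^{k+1}=20X_J.
\]
If $p_l^{k+1}=20X_l$, then $q_l^{k+1}=\kappa_lX_l-\eta\gamma_lp_l^{k+1}=10X_l$.
For $l<J$ we have $X_{l+1}=p_l^k$, and so
\begin{align*}
p_l^{k+1}&=20X_l-\gamma_lq_l^k+\eta\big(20p_{l+1}^{k+1}+\kappa_{l+1}q_{l+1}^{k+1}\big)\\
&=20X_l+\big(-\tfrac12\gamma_l+\eta(400+10\kappa_{l+1})\big)p_l^k=20X_l. \qedhere
\end{align*}
\end{proof}

We may \emph{scale} a wire, that is, multiply its weights and the diagonal
entries of its new coordinates by a common positive factor. This
preserves~\eqref{eq:wire} and multiplies both contributions by that factor.

From now on $x^k$ denotes the vector of all phase $0$ contents. Let
$F_1,F_2,F_3$ be matrices acting on this vector, and let $\Gamma$ be a large
integer. For every sink $i$, source $j$, and length $J$ we install two wires,
of strengths $\pm\Gamma$, scaled by
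\begin{equation}
1\pm\frac{(F_J)_{ij}}{2\cdot20^J\,\Gamma}. \label{eq:scale}
\end{equation}
The two factors add up to $2$. By Lemma~\ref{lem:wire}, all wires together
contribute
\begin{equation}
c\,x^k+\sum_{J=1}^3F_J\big(x^{k-J}-\eta x^{k+1-J}\big) \label{eq:wires}
\end{equation}
to $x^{k+1}$. The rational scalar $c$ is the same for all coordinates and
\emph{does not depend on the matrices $F_J$}. For fixed $\Gamma$ we have
$c=\Order(\delta)$.

Let $D$ be the delay operator on sequences, $(Dx)^k=x^{k-1}$, and put
$F(D)=F_1+F_2D+F_3D^2$. Then \eqref{eq:wires} is term number $k+1$ of the
sequence $cDx+D(D-\eta)F(D)x$.

\subsection{Gates}

Phase $0$ consists of $4m+1$ coordinates, $x=(x_0,u,h)$. The coordinate $x_0$
will hold a constant. The vector $u$ contains a pair $u_i=(a_i,b_i)$ for each
unit $i$, and $h$ is an auxiliary vector of the same size as $u$. We join
$a_i$ and $b_i$ by a link of weight $\rho=1/20$ and call this pair a
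\emph{gate}.

A gate is \emph{straight} in a round if $a_i$ is updated before $b_i$, and
\emph{crossed} otherwise. By~\eqref{eq:table}, its link contributes
$\rho(b_i^k,\eta a_i^{k+1})$ to $u_i^{k+1}$ in the first case and
$\rho(\eta b_i^{k+1},a_i^k)$ in the second. We record the difference as an
impulse,
\begin{equation}
\nu_i^{k+1}=
\begin{cases}
\rho\big(\eta b_i^{k+1}-b_i^k,\ a_i^k-\eta a_i^{k+1}\big)&\text{if gate $i$ is crossed in round $k$},\\
0&\text{otherwise.}
\end{cases} \label{eq:impulse}
\end{equation}
Let $T(D)=T_0-T_1D$ be block diagonal with $m$ blocks
$\left(\begin{smallmatrix}1-cD&-\rho D\\-\eta\rho&1-cD\end{smallmatrix}\right)$.
The phase $0$ updates of round $k$ are then expressed by term number $k+1$ of
the equations
\begin{equation}
\begin{aligned}
(1-cD)\,x_0&=D(D-\eta)\,(F(D)x)_0,\\
T(D)\,u-\nu&=D(D-\eta)\,(F(D)x)_u,\\
(1-cD)\,h&=D(D-\eta)\,(F(D)x)_h.
\end{aligned} \label{eq:system}
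\end{equation}

We want each impulse to have a prescribed effect two rounds after it appears
and no effect on $u$ later. To this end we recover $\nu$ by comparing $u$ with
$h$, which receives the same input but no impulses. This is the idea of
internal model control~\cite{garcia}.

\begin{lemma} \label{lem:gates}
Fix $\Gamma$. For all sufficiently small $\delta$ there are rational matrices
$F_J$, independent of the input, and for each input a rational sequence
$(x^k)_{k\in\Z}$, with the following properties.
\begin{enumerate}
\item[(i)] Equations \eqref{eq:impulse} and \eqref{eq:system} hold for all
rounds $k\ge1$, where gate $i$ is taken to be crossed exactly if $k=3n$ and
$s_i^n>0$.
\item[(ii)] For $n\ge1$ we have $u_i^{3n}=(3,3+s_i^n)$. For all other $k$ we
have $a_i^k\ge1.2\,b_i^k$.
\item[(iii)] For all $k$ the entries of $x^k$ lie in $[1,5]$, and
$a_i^k\le2b_i^k$.
\item[(iv)] As $\delta\to0$, the $F_J$ converge to limits that do not depend
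on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first compute the impulse that a crossed gate should emit. Insert
$u_i^k=(3,3+s)$ and $u_i^{k+1}=(3+\nu_a,\ 2+\nu_b+\eta\rho\nu_a)$
into~\eqref{eq:impulse}. This gives
\begin{equation}
\nu_a=\rho\big(\eta(2+\nu_b+\eta\rho\nu_a)-3-s\big),\qquad
\nu_b=\rho\big(3-\eta(3+\nu_a)\big). \label{eq:nu}
\end{equation}
For small $\delta$ this linear system has a unique solution
$(\nu_a,\nu_b)=s\nu'+\nu''$. The vectors $\nu'$ and $\nu''$ tend to
$\rho(-1,0)$ and $\rho(-3,3)$, so they are linearly independent. We can
therefore define a $2m\times2m$ matrix $H$ as follows. It maps $\nu'$, placed
in block $i$, to the vector with $a$-components $0$ and $b$-components
$\varphi_i$. It maps $\nu''$, placed in block $i$, to the vector with
$a$-components $0$ and $b$-components $\chi_i$.

Next define the matrix polynomial
\[
P(D)=T_0^{-1}+T(\eta)^{-1}T_1T_0^{-1}\,D+H\,D(D-\eta).
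\]
Clearly $P(0)=T(0)^{-1}$, and $\eta T_1=T_0-T(\eta)$ gives
$P(\eta)=T(\eta)^{-1}$. Hence
\begin{equation}
T(D)P(D)-I=D(D-\eta)R(D) \label{eq:R}
\end{equation}
for a matrix polynomial $R$ of degree at most one. With
$\bar u=(3,2,\dots,3,2)$ we define $F$, of degree at most two, by
\begin{align*}
(F(D)x)_0&=\frac{1-c}{1-\eta}\,x_0,\\
(F(D)x)_u=(F(D)x)_h&=\frac{T(1)\bar u}{1-\eta}\,x_0+R(D)\big(T(D)u-(1-cD)h\big).
\end{align*}
The coefficients of $H$ and $P$ are rational functions of $(c,\eta)$ that are
continuous at $(0,0)$. So are those of $R$, a quotient by a monic polynomial,
and hence those of $F$. This proves~(iv).

Now we define the sequences. Put $\nu_i^{3n+1}=s_i^n\nu'+\nu''$ whenever
$n\ge0$ and $s_i^n>0$, and $\nu_i^k=0$ in all other cases. Put
\[
x_0=1,\qquad u=\bar u+P(D)\nu,\qquad (1-cD)h=T(D)u-\nu,
\]
where the recursion for $h$ starts from $h^k=T(1)\bar u/(1-c)$ for $k\le0$.
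Then $T(D)u-(1-cD)h=\nu$, and \eqref{eq:R} gives
\[
D(D-\eta)(F(D)x)_u=T(1)\bar u+\big(T(D)P(D)-I\big)\nu=T(D)u-\nu.
\]
All three equations~\eqref{eq:system} follow.

Impulses are three rounds apart and $P$ has degree at most two. For $n\ge0$
we therefore have
\[
u^{3n+1}=\bar u+T_0^{-1}\nu^{3n+1},\qquad u^{3n+3}=\bar u+H\nu^{3n+1}.
\]
By~\eqref{eq:net}, the second identity says $u_i^{3n+3}=(3,3+s_i^{n+1})$. Thus,
for $n\ge1$ and $s_i^n>0$, the pairs $u_i^{3n}$ and $u_i^{3n+1}$ have the
values assumed in~\eqref{eq:nu}. So \eqref{eq:impulse} holds, which proves~(i).

Finally let $\delta\to0$. Since $|s_i^n|\le1$ and $c\to0$, the sequences
converge uniformly in $k$ and in the input. In the limit
$\|\nu^k\|_\infty\le4\rho=0.2$. Each pair $u_i^k$ is then $(3,3+s_i^n)$ if
$k=3n\ge3$, and is componentwise within $0.2$ of $(3,2)$ otherwise. Moreover,
$h^k=u^k-T_1u^{k-1}-\nu^k$ is within $0.4$ of $u^k$. The inequalities in (ii)
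and (iii) follow for small $\delta$.
\end{proof}

\subsection{The Greedy Order} \label{sec:order}

Fix a rational $\theta\in(0,1/400]$. By Lemma~\ref{lem:gates}(iv) we can choose
$\Gamma$ such that the factors~\eqref{eq:scale} are within $\theta/2$ of one
for all small $\delta$. As initial errors we take those before round $1$, with
the contents given by Lemma~\ref{lem:gates} and~\eqref{eq:wire}.

We add one more component, which will make planning-ahead ineffective. A
\emph{spacer} is a pair of coordinates with the matrix block
$\left(\begin{smallmatrix}1&-\delta\\-\delta&1\end{smallmatrix}\right)$, linked
to each other and to nothing else. Spacers have no phase and do not take part
in rounds. For $j=0,\dots,j_0$, where $0.99^{j_0}\le\delta$, we add a spacer
with initial errors $\frac14\,0.99^j\,(1,\delta)$. If its larger coordinate is
always the one updated, then the selected errors run through the \emph{levels}
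$\frac14\,0.99^j\delta^n$, $n\ge0$. For each $\zeta\in(0,\frac14]$, some spacer
has a level in $[0.99^2\zeta,\,0.99\zeta]$.

Now fix $\delta\le10^{-6}$ so small that Lemma~\ref{lem:gates} applies, that
all contents given by~\eqref{eq:wire} lie in $[1,10^5]$, and that the absolute
row sums of $M-I$ are at most $\theta$. The last condition can be met because
off-diagonal entries are $\Order(\delta)$ and their number per row does not
depend on $\delta$.

The matrix $M$ is rational and independent of the input. We denote its size by
$m_1$. The initial vector $z^0\in(0,\frac14]^{m_1}$ is rational. It depends on
the input only through $s^0$ and is computable in polynomial time.

\begin{lemma} \label{lem:order}
Every sequence of greedy steps starting from $z^0$ has the following
properties.
\begin{enumerate}
\item[(i)] All errors stay positive, and each step decreases the selected
error.
\item[(ii)] The steps outside the spacers form rounds $1,2,\dots$, with the
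contents and crossings given by Lemma~\ref{lem:gates}. The number of steps per
round, including spacer steps, is bounded by a constant.
\item[(iii)] If $i$ and $j$ are selected in consecutive steps, then $M_{ij}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|(Mz)_i-z_i|\le\theta\|z\|_\infty$. For positive $z$, the selected
coordinate therefore satisfies
\begin{equation}
z_i\ge(1-2\theta)\|z\|_\infty\ge0.995\,\|z\|_\infty. \label{eq:near}
\end{equation}

We use induction over the steps. Assume that all steps so far followed the
schedule and wrote the designed values. Outside the spacers, each error is a
power of $\delta$ times a content in $[1,10^5]$. Errors with different
exponents thus differ by a factor of at least $10$.

Linked coordinates with equal exponents also differ, by a factor of at least
$37/36$, and the larger one is the one scheduled first. In a wire this follows
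from $p_l^k=2q_l^k$ and from $q_l^k\ge2p_{l-1}^k$ for $l\ge2$. In a gate it
follows from Lemma~\ref{lem:gates}(ii) and $|s_i^n|\ge\frac1{12}$.

By~\eqref{eq:near}, the smaller of two linked coordinates is never selected. A
selected coordinate outside the spacers has the least exponent present. So all
earlier phases are complete, no later phase has begun, and of its neighbors in
the same phase exactly those scheduled before it have been updated. By
Lemmas~\ref{lem:wire} and~\ref{lem:gates} the step writes the designed value.
This value is positive, and it is smaller than the old one because its
exponent is larger. A spacer step multiplies the selected error by $\delta^2$.
This completes the induction and proves~(i).

After round $k-1$ (for $k=1$, at the start) we have
$\|z\|_\infty\le\delta^{3k-3}$, by~\eqref{eq:near} applied to its last step.
Until round $k$ ends we have $\|z\|_\infty\ge\delta^{3k+2}$. In between, all
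selected errors lie in $[\delta^{3k+3},\delta^{3k-3}]$, so each spacer is
selected at most seven times. This proves~(ii).

For (iii), let step $t$ select $i$, with error $\zeta$ before the step. Take a
level $\zeta'\in[0.99^2\zeta,0.99\zeta]$. Since $\|z\|_\infty$ never increases,
all errors selected up to step $t$ are at least $0.995\zeta>\zeta'$. The
spacer with this level thus still has an error of at least $\zeta'$. So step
$t+1$ selects an error of at least $0.995\zeta'>0.975\zeta$. But after step
$t$, coordinate $i$ and all coordinates linked to it have errors of at most
$\frac{36}{37}\zeta<0.973\zeta$.
\end{proof}

This already settles the unconstrained case. The two coordinates of an alarm
gate are selected alternately forever exactly if the machine does not accept.
For a universal machine we obtain one fixed, strictly diagonally dominant
matrix $M$ for which this property of the Gauss-Southwell method is
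undecidable, given a rational starting point.

\section{Undecidability of Looking Ahead}

We return to problem~\eqref{eq:QP}. It remains to reach $z^0$ from $\alpha=0$,
and to turn a crossed alarm gate into the first use of an example.

\begin{theorem} \label{thm:main}
For every stack machine and every rational $\theta\in(0,1/400]$ there are
integers $\ell$ and $c_0$, labels $y$, and a polynomial time map from input
words to rational $\ell\times\ell$ Gram matrices $K$ with
$\|K-I\|_2\le10\theta$, such that the following holds for SMO and for PA-SMO
with $C=\frac12$ and $\varepsilon=0$.
\begin{enumerate}
\item[(a)] If the machine does not accept, then example $1$ never enters a
working set. If it accepts after $n$ steps, then example $1$ enters a working
set within $c_0n$ iterations.
\item[(b)] Suppose example $1$ and its twin are deleted. There are two fixed
working sets $B_a$ and $B_b$ with this property. If the machine does not
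accept, their occurrences alternate forever. If it accepts after $n$ steps,
then any $c_0$ consecutive iterations after iteration $c_0n$ contain two
occurrences of $B_b$ with no $B_a$ between them.
\end{enumerate}
\end{theorem}

\begin{proof}
Construct $M$ and $z^0$ as in Section~\ref{sec:core}, with $N\ge20/\theta^2$
alarm units. We call the coordinates of $M$ the core.

Extend $M$ to a symmetric matrix $\hat M$ by a new first coordinate, the
\emph{flag}. Its diagonal entry is $1$. Its entries are $2/N$ at $a_i$ and
$-4/N$ at $b_i$ for each alarm unit $i$, and zero elsewhere. Put
$r^0=\hat M(0,z^0)$. Then $-1\le r_j^0<1$ for all $j$.

Extend $\hat M$ to a symmetric matrix $A$ by $L\ge16(m_1+1)/\theta^2$ further
coordinates, the \emph{loaders}, which are placed last. The block of the
loaders is the identity. The entry between a loader and a coordinate $j$ of
$\hat M$ is $2(1-r_j^0)/L\in(0,4/L]$. Then
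\[
\|A-I\|_2\le\theta+\sqrt{20/N}+4\sqrt{(m_1+1)/L}\le3\theta.
\]
Lemma~\ref{lem:twins} therefore applies with $\Lambda=1+10\theta$, and the
matrix~\eqref{eq:K} satisfies $\|K-I\|_2\le10\theta$. We first follow SMO in
the variables $\xi$.

The first iteration selects a loader and moves it to the bound $\frac12$. Its
residual is then $\frac12$, so it is no longer eligible. The unused loaders
keep the residual $1$, while all other residuals drop below $1$. Hence the
first $L$ iterations move all loaders to the bound. The residual on the
remaining coordinates is then $r^0$.

From now on, as long as only core coordinates have been selected, write their
variables as $\xi=z^0-z$. The core residual is $Mz$, and the flag has the
residual
\[
r_1=\frac1N\sum_{i\text{ alarm}}\big(2z_{a_i}-4z_{b_i}\big).
\]
By Lemma~\ref{lem:order}(i), greedy steps keep the core variables in
$[0,\frac14)$. The loaders thus have residuals of at least $\frac12-m_1/L>0$
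and stay ineligible. By~\eqref{eq:near}, every maximizer of $|(Mz)_i|$ has a
positive residual and is eligible. Therefore SMO does not stop, and it
performs free greedy steps on $z$ until it selects the flag.

While an alarm gate has been straight in all rounds, its term in $r_1$ is at
most zero. If both coordinates have been updated equally often, this follows
from $a_i^k\le2b_i^k$. Otherwise $a_i$ has been updated once more, and
$z_{a_i}<z_{b_i}$. Since $\xi_1=0$, the flag is then not eligible. If the
machine does not accept, it is never selected.

Let the machine accept after $n$ steps. In round $3n$ all alarm gates have the
contents $(3,4)$. Suppose the run reaches the first selection of an alarm
coordinate $a_i$ in this round without having selected the flag. At this
moment $\|z\|_\infty<4\delta^{9n}$ by~\eqref{eq:near}, so all alarm
coordinates $b_i$ have been updated. Hence
\[
r_1\ge(6-20\eta)\delta^{9n}>5\delta^{9n}>\|Mz\|_\infty,
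\]
and the flag is selected instead, a contradiction. With
Lemma~\ref{lem:order}(ii) this proves~(a).

Without the flag the greedy steps continue forever. Let $B_a$ and $B_b$ be the
twin pairs of one alarm gate. If the machine does not accept, the gate is
always straight. If it accepts after $n$ steps, then for all $n'\ge n$ the gate
is straight in round $3n'-1$ and crossed in round $3n'$. This gives the pattern
$B_a,B_b,B_b,B_a$. Rounds have bounded length, so (b) follows.

Finally, we show by induction that PA-SMO produces such a run as well, up to
the first selection of the flag. Option (P1) has no effect, by
Lemma~\ref{lem:twins}. In (P2), the set $B^{(t-2)}$ may belong to a loader, in
which case its direction is infeasible. Otherwise its slope was set to zero in
iteration $t-2$. By Lemma~\ref{lem:order}(iii) the slope is still zero after
iteration $t-1$, so there is no gain. Option (P3) can only follow a core step.
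For consecutive core steps on $i$ and $j$ we have $Q_{12}=2M_{ij}=0$, so the
planned step size is the Newton step $w_1/Q_{11}$.
\end{proof}

Conjugate SMO~\cite{torres} makes each direction $K$-orthogonal to the previous
one and restarts after a clipped step. By Lemma~\ref{lem:order}(iii) it follows
the same path, so the theorem covers it too.

For the next statement we fix a rule for breaking ties, say by largest index.
Time refers to multi-tape Turing machines.

\begin{corollary} \label{cor:main}
Let $\theta>0$. Consider SMO or PA-SMO with $C=\frac12$ and $\varepsilon=0$ on
rational Gram matrices with $\|K-I\|_2\le\theta$. Each of the following holds
already for a fixed number of examples.
\begin{enumerate}
\item[(a)] It is undecidable whether example $1$ ever enters a working set.
\item[(b)] Given $t$ in binary, it is EXPTIME-complete to decide whether
example $1$ enters one of the first $t$ working sets.
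\item[(c)] For no $a<1$ can $B^{(t)}$ be computed in time $t^a$ times a
polynomial in the length of the input.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:main}(a) to a universal machine. For the
hardness in (b), apply it to a machine for an EXPTIME-complete language, and
let $t$ be $c_0$ times its time bound. For membership, note that an iteration
multiplies the common denominator of $\alpha$ by an integer whose length is
polynomial in that of $K$. So $t$ iterations can be carried out exactly in time
polynomial in $t$ and the length of $K$.

For (c), choose $a'$ with $\max\{a,0\}<a'<1$. By the time hierarchy
theorem~\cite{hennie}, there is a language that can be decided in time
$\Order(2^n)$ on words of length $n$, but not in time $\Order(2^{a'n})$. By
Theorem~\ref{thm:main}(b), membership can be read off from $c_0$ working sets
$B^{(t)}$ with $t=\Order(2^n)$. An algorithm as in (c) would thus decide the
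language in time $\Order(2^{a'n})$.
\end{proof}

Part (c) needs no unproven complexity assumption. It also involves no
degeneracy. The flag lies exactly on the margin with a zero coefficient, but
after its deletion the optimum is unique and strictly complementary. Even
then the working sets need not become periodic. The crossings reveal the
instructions of the machine, and we may take a machine whose sequence of
instructions is not eventually periodic.

The same runs occur with the Gaussian kernel. The numbers
$d_{ij}=K_{ii}+K_{jj}-2K_{ij}$ are the squared edge lengths of a non-degenerate
simplex. This property survives scaling and small perturbations, so the numbers
$-\log(1-\tau d_{ij}/2)$ have it for small rational $\tau>0$. Thus
$K'_{ij}=1-\tau d_{ij}/2$ is a Gaussian Gram matrix. On the hyperplane
$\sum_i\alpha_i=0$ its quadratic form is that of $\tau K$, so with the bound
$C/\tau$ it produces the same working sets.

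\section{Finite Accuracy}

In Theorem~\ref{thm:main} the violation decays geometrically. At an accuracy
$\varepsilon>0$ the simulation therefore ends after
$\Order(\log(1/\varepsilon))$ machine steps. If we allow a growing number of
examples and a large $C$, then prediction stays hard at the usual accuracy
$\varepsilon=0.001$. The symbols introduced in the following proof are local
to it.

\begin{theorem} \label{thm:finite}
Fix a rational $\varepsilon\in(0,1]$. Given a rational instance
of~\eqref{eq:QP}, it is PSPACE-hard to decide whether the solution returned by
SMO at accuracy $\varepsilon$ has $\alpha_1\ne0$.
\end{theorem}

\begin{proof}
Take a deterministic one-tape Turing machine for a PSPACE-complete language.
On the given input let it use $n$ cells and halt within $T\ge n$ steps, where
$n$ and $\log T$ are polynomially bounded. A \emph{move} is a transition rule
applied at a particular cell. After routine modifications, every move shifts
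the head and changes the scanned symbol, and the machine accepts exactly if it
executes one particular move, which we give the index $1$.

We use the standard encoding of such a machine as a Petri net. The
configuration after $t$ steps is a zero-one vector $c_t$, with a one for the
pair (state, head position) and a one for each pair (cell, symbol in that
cell). Move $i$ adds a vector $d_i$ with two entries $-1$ and two entries $+1$.
If the move is applicable in $c_t$, then $d_i^Tc_t=-2$ and $d_i^Tc_{t+1}=2$.
Otherwise $-1\le d_i^Tc_t\le2$.

Put $\mu=\varepsilon/7$, $\zeta=1/(10T)$, $C=3/\zeta^2$, and
\[
\phi_i=(d_i,\zeta),\qquad w_t=\big(\mu c_t,\ (1-2\mu)/\zeta\big).
\]
Note that $\|\phi_i\|<3$ and $\|w_t\|^2\le2/\zeta^2$. Add a loader
$\phi_*=w_0/C$ with the last index, and let $A$ be the Gram matrix of the
$\phi_i$ and $\phi_*$. Apply Lemma~\ref{lem:twins} with
$\Lambda=2\max_iA_{ii}+1$.

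With $w=\xi_*\phi_*+\sum_i\xi_i\phi_i$ the residuals are $r_i=1-\phi_i^Tw$. At
$w=w_t$, move $i$ has the residual $\mu(2-d_i^Tc_t)$. This is $4\mu$ if the move
is applicable and lies in $[0,3\mu]$ otherwise.

The first iteration selects the loader. Its Newton step $C^2/\|w_0\|^2$ exceeds
$C$ and is clipped, which gives $w=w_0$. We claim that, until the machine
halts, the next $t$ iterations select its first $t$ moves, take steps of size
in $(0,1)$, and lead to
\[
\|w-w_t\|\le t\mu\zeta\le\mu/10.
\]
Assume this for some $t$. Then $\|w\|\le2/\zeta$, so the loader has the residual
$1-w_0^Tw/C>0$ and is not eligible. The residual of each move is within
$0.3\mu$ of its value at $w_t$.

If a move $i$ is applicable, its residual lies in $[3.7\mu,4.3\mu]$, while those
of the other moves are at most $3.3\mu$ in absolute value. The violation is at
least $7.4\mu>\varepsilon$, and $i$ is selected. The step size
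$r_i/\|\phi_i\|^2$ lies in $(0,1)$, and the step is free because $T<C$. It
projects $w$ orthogonally onto the hyperplane $\phi_i^Tw=1$, which contains
$w_{t+1}=w_t+\mu\phi_i-(0,\mu\zeta)$. The new deviation from $w_{t+1}$ is
therefore the projection of $w-w_t+(0,\mu\zeta)$ onto $\phi_i^\perp$. Its norm
is at most $(t+1)\mu\zeta$, which proves the claim.

Once the machine has halted, no move is applicable. The violation is at most
$6.6\mu<\varepsilon$, and SMO stops. At this point $\alpha_1=\xi_1$ is positive
exactly if move $1$ was executed.
\end{proof}

An exact optimum of~\eqref{eq:QP} can be found in polynomial time. What is hard
is to predict the approximate solution at which SMO stops.

\section{Conclusion}

The sequence of working sets of SMO can carry out arbitrary computations, even
on nearly perfectly conditioned problems of fixed size. Planning-ahead does not
change this. In particular, no caching or shrinking rule can always determine
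whether an example will ever be selected.

These are worst-case results. Theorem~\ref{thm:main} relies on exact
cancellations and on a large, though fixed, number of examples, and we have
proved Theorem~\ref{thm:finite} only for standard SMO. We do not know how few
examples suffice for undecidability, or whether working sets become
predictable after a random perturbation of the Gram matrix.

\begin{thebibliography}{99}

\bibitem{adler}
I.~Adler, C.~Papadimitriou, and A.~Rubinstein.
On Simplex Pivoting Rules and Complexity Theory.
In {\em IPCO}, 2014.

\bibitem{chatziafratis}
V.~Chatziafratis, T.~Roughgarden, and J.~R. Wang.
On the Computational Power of Online Gradient Descent.
In {\em COLT}, 2019.

\bibitem{chen}
P.-H. Chen, R.-E. Fan, and C.-J. Lin.
A Study on SMO-type Decomposition Methods for Support Vector Machines.
{\em IEEE Transactions on Neural Networks}, 17:893--908, 2006.

\bibitem{davis}
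G.~Davis, S.~Mallat, and M.~Avellaneda.
Adaptive Greedy Approximations.
{\em Constructive Approximation}, 13:57--98, 1997.

\bibitem{disser}
Y.~Disser and M.~Skutella.
The Simplex Algorithm is NP-mighty.
In {\em SODA}, 2015.

\bibitem{fan}
R.-E. Fan, P.-H. Chen, and C.-J. Lin.
Working Set Selection Using Second Order Information for Training Support
Vector Machines.
{\em Journal of Machine Learning Research}, 6:1889--1918, 2005.

\bibitem{fearnley}
J.~Fearnley and R.~Savani.
The Complexity of the Simplex Method.
In {\em STOC}, 2015.

\bibitem{garcia}
C.~E. Garcia and M.~Morari.
Internal Model Control. 1. A Unifying Review and Some New Results.
{\em Industrial \& Engineering Chemistry Process Design and Development},
21:308--323, 1982.

\bibitem{glasmachers}
T.~Glasmachers.
The Planning-ahead SMO Algorithm.
arXiv:1307.8305, 2013.

\bibitem{gnecco}
G.~Gnecco.
Symmetric and Antisymmetric Properties of Solutions to Kernel-Based Machine
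Learning Problems.
arXiv:1606.08501, 2016.

\bibitem{hennie}
F.~C. Hennie and R.~E. Stearns.
Two-Tape Simulation of Multitape Turing Machines.
{\em Journal of the ACM}, 13:533--546, 1966.

\bibitem{joachims}
T.~Joachims.
Making Large-Scale SVM Learning Practical.
In {\em Advances in Kernel Methods}, pages 169--184. MIT Press, 1999.

\bibitem{koiran}
P.~Koiran, M.~Cosnard, and M.~Garzon.
Computability with Low-Dimensional Dynamical Systems.
{\em Theoretical Computer Science}, 132:113--128, 1994.

\bibitem{nutini}
J.~Nutini, M.~Schmidt, I.~H. Laradji, M.~Friedlander, and H.~Koepke.
Coordinate Descent Converges Faster with the Gauss-Southwell Rule Than Random
Selection.
In {\em ICML}, 2015.

\bibitem{platt}
J.~Platt.
Fast Training of Support Vector Machines using Sequential Minimal Optimization.
In {\em Advances in Kernel Methods}, pages 185--208. MIT Press, 1999.

\bibitem{ramesh}
A.~V. Ramesh, A.~Mishkin, M.~Schmidt, Y.~Zhou, J.~W. Lavington, and J.~She.
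Analyzing and Improving Greedy 2-Coordinate Updates for Equality-Constrained
Optimization via Steepest Descent in the 1-Norm.
arXiv:2307.01169, 2023.

\bibitem{siegelmann}
H.~T. Siegelmann and E.~D. Sontag.
On the Computational Power of Neural Nets.
{\em Journal of Computer and System Sciences}, 50:132--150, 1995.

\bibitem{sima}
J.~\v{S}\'{\i}ma and P.~Orponen.
Continuous-Time Symmetric Hopfield Nets Are Computationally Universal.
{\em Neural Computation}, 15:693--733, 2003.

\bibitem{torres}
A.~Torres-Barr\'an, C.~M. Ala\'iz, and J.~R. Dorronsoro.
Faster SVM Training via Conjugate SMO.
arXiv:2003.08719, 2020.

\end{thebibliography}

\end{document}
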